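# Covering Numbers of Glivenko–Cantelli Classes at a Fixed Scale

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the covering numbers of a class of functions by its fat-shattering dimension at a prescribed scale. If $d=\mathrm{fat}_{\varepsilon/8}(F)$, the $\varepsilon$-entropy of $F$ in any $L_p$ space is at most $Cd\,(p\log(2/\varepsilon)+p^{4/3+o(1)})$. In the supremum norm on $n$ points it is at most $Cd\,(\log(2/\varepsilon)+\log^{4/3+o(1)}(en/d))$. At this scale, the earlier explicit estimates that are linear in $d$ have the exponent 2 in place of 4/3. More generally, for every odd $m\ge3$, the dimension at margin $\gamma$ gives the exponent $1+1/m$ at every covering radius larger than $m\gamma$. The proof combines Rademacher averages with a strong data-processing inequality.**

***Index Terms*—Covering numbers, fat-shattering dimension, mutual information, Rademacher averages.**

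## I. Introduction

Most quantitative forms of the uniform law of large numbers rest on covering numbers, and these are usually estimated through the fat-shattering dimension. The quality of such an estimate depends on the size of the cover and on the ratio between its radius and the shattering margin.

The covering theorem of Mendelson [8, Theorem 3.2] states that a class $F$ of functions into $[-1,1]$ satisfies

$$\log D(\varepsilon,F,L_p(\mu_n))\le c_p\,d\log^2\frac{2d}{\varepsilon},\qquad d=\mathrm{fat}_{\varepsilon/8}(F). \tag{1.1}$$

Its proof gives $c_p$ of order $p^2$. Both squares come from the $L_\infty$ estimate of Alon, Ben-David, Cesa-Bianchi, and Haussler [3], which grows like $\log^2n$ on $n$ points.

Mendelson and Vershynin [9] settled the dependence on $\varepsilon$ for fixed $p$, with the bound $C_p\,\mathrm{fat}_{c_p\varepsilon}(F)\log(2/\varepsilon)$. The dependence on $p$, and on $n$ when $p=\infty$, is harder. Rudelson and Vershynin [13] replaced $\log^2n$ by $\log^{1+\theta}n$, at the price of measuring the dimension at the scale $c\theta\varepsilon$, where $c$ is an unspecified constant.

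Recent work keeps track of the scale. Let $\gamma_0$ be the infimum of the margins at which the dimension is finite. Aiyer, Mansour, Moran, Shao, and Waknine [2] showed that the $L_\infty$ entropy is $O(\log^2n)$ at radii above $\gamma_0$, and that the exponent 2 is needed at radii below $2\gamma_0$. Above $4\gamma_0$ they obtained $O(\log n)$, with a constant depending on the dimension. They left open the range between $2\gamma_0$ and $4\gamma_0$. Alon, Hanneke, Moran, and Waknine [5] proved dimension-free estimates at the smallest possible radius.

We prove that, with $d$ as in (1.1) and an absolute constant $C$,

$$\log D(\varepsilon,F,L_p(\mu))\le Cd\left(p\log\frac2\varepsilon+p^{4/3}\log^{14}(2p)\right) \tag{1.2}$$

for every probability measure $\mu$ and every $1\le p<\infty$. We also prove that, for every odd $m\ge3$, every $0<\tau\le1$, and $d=\mathrm{fat}_\gamma(F)$,

$$\log N\big((m+\tau)\gamma,F,L_\infty(\mu_n)\big)\le C_{m,\tau}\,d\left(\log\frac2\gamma+w^{1+1/m}\log^{14}(2w)\right),\qquad w=\log\frac{en}d. \tag{1.3}$$

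In particular, the exponent drops from 2 to at most $4/3$ inside the range left open in [2].

An informal count shows how this differs from computing the constants in [13]. There, a factor $\alpha$ in the entropy improves the logarithm of a tail probability by a factor $\alpha$ for each step of length $2\gamma$. A radius $m\gamma$ allows $(m+1)/2$ steps. Even with no loss in the constants, this leads to the exponent $1+2/(m+1)$, which is $3/2$ at the scale of (1.1). In our argument, each further step of length $2\gamma$ gains a factor of about $\alpha^2$.

Section II collects the known results we use. In Section III, we pair a random function with a random signed point at which it is large, in such a way that few bits about the function say very little about the point. We then resample the function repeatedly and obtain a covering estimate in terms of Rademacher averages. In Section IV, we pass to the fat-shattering dimension and prove (1.2) and (1.3).

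## II. Preliminaries

Let $B(L_\infty(\Omega))$ be the set of measurable functions from $\Omega$ into $[-1,1]$, and let $\mu_n$ denote an empirical measure on $n$ points. We write $N(\varepsilon,F,\cdot)$ for the least number of open balls of radius $\varepsilon$, with arbitrary centers, that cover $F$. We write $D(\varepsilon,F,\cdot)$ for the largest size of a subset of $F$ whose pairwise distances exceed $\varepsilon$. Logarithms are natural. The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on parameters.

*Definition 2.1:* A set $A\subset\Omega$ is $\gamma$-shattered by $F$ if there is $s:A\to\mathbb R$ such that, for every $I\subset A$, some $f\in F$ satisfies $f\ge s+\gamma$ on $I$ and $f\le s-\gamma$ on $A\setminus I$. The supremum of the sizes of such sets is $\mathrm{fat}_\gamma(F)$.

This dimension is unchanged when a fixed function is subtracted from all members of $F$. We use the Rademacher averages

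$$\mathcal R_n(F)=\sup_{\omega_1,\dots,\omega_n\in\Omega}\mathbb E\sup_{f\in F}\frac1n\sum_{i=1}^nr_if(\omega_i),$$

where the $r_i$ are independent uniform signs and the points may repeat.

The next result is due to Rudelson and Vershynin [13, Theorem 4.4].

*Theorem 2.2:* Let $F\subset B(L_\infty(\Omega))$, where $|\Omega|=n$. Let $0<\theta<1$, $0<t<1/2$, and $v=\mathrm{fat}_{c\theta t}(F)$. Then

$$\log D(t,F,L_\infty(\Omega))\le Cv\log\frac{en}{vt}\,\log^\theta\frac{en}v,$$

where the right-hand side is read as 0 if $v=0$.

We need it only to reduce the range of the functions.

*Corollary 2.3:* Let $F\subset B(L_\infty(\Omega))$, $|\Omega|=n$, and $0<\gamma\le1$. Suppose that $\mathrm{fat}_\gamma(F)\le d$, where $1\le d\le n$, and put $w=\log(en/d)$. Then $F$ is a union of at most $\exp(Cd(w+\log(1/\gamma)))$ sets, each contained in an $L_\infty$ ball of radius $K\gamma$, where $1\le K\le C\log(2w)$.

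*Proof:* Take $\theta=1/(2+\log w)$ and $t=\gamma/(c\theta)$. If $t\ge1/2$, one ball of radius $2t$ suffices. Otherwise apply Theorem 2.2 to a maximal $t$-separated set, and use $w^\theta\le e$ and $v\log^2(ed/v)\le Cd$ for $v\le d$. □

We write $H$ for Shannon entropy, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. A *channel from $X$* is a Markov kernel applied to $X$ with fresh randomness, and we identify it with its output. The output may take values in any standard Borel space.

Besides the chain rule and the data-processing inequality, we use two standard facts. If $V_1,\dots,V_N$ are conditionally independent given a finite random variable $X$, then

$$I(X;V_1,\dots,V_N)\le\sum_iI(X;V_i),\qquad I(X;V_1\mid V_2)=I(X;V_1)-I(V_1;V_2). \tag{2.1}$$

*Lemma 2.4:* Let $u_1,\dots,u_n$ have the same law $\nu$ on a finite set. Suppose that $\Phi$ changes by at most $2/n$ when one argument is changed. Then

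$$\mathbb E\Phi(u_1,\dots,u_n)\le\int\Phi\,d\nu^n+\Big(\frac2n\sum_{i=1}^nI(u_i;u_1,\dots,u_{i-1})\Big)^{1/2}.$$

*Proof:* The sum is the relative entropy of the joint law with respect to $\nu^n$. By the bounded differences inequality, the centered logarithmic moment generating function of $\Phi$ under $\nu^n$ is at most $\lambda^2/(2n)$. Apply the variational formula for relative entropy and optimize over $\lambda>0$ (see [6, Chs. 4 and 6]). □

## III. Rademacher Averages and Information

Throughout this section, $\Omega$ is finite, $\mu$ is a probability measure on $\Omega$, and $F\subset B(L_\infty(\Omega))$ is finite. We discard points of measure zero, and fix $w\ge1$ and $0<\tau\le1$.

A *signed point* is a pair $u=(\omega,\sigma)\in\Omega\times\{-1,1\}$, and we put $\langle u,f\rangle=\sigma f(\omega)$. Let $P$ be the product of $\mu$ and the uniform measure on $\{-1,1\}$.

*Definition 3.1:* A joint law $q$ of a random function $f\in F$ and a random signed point $u$ is *admissible* if

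1. the conditional law of $u$ given $f$ is at most $e^wP$;
2. the law of $u$ is invariant under $(\omega,\sigma)\mapsto(\omega,-\sigma)$.

Let $\mathcal Q(\rho)$ be the set of admissible laws under which $f$ has law $\rho$, and let $v(\rho)$ be the maximum of $\mathbb E\langle u,f\rangle$ over $\mathcal Q(\rho)$.

The admissible laws form a polytope, and $\rho\otimes P\in\mathcal Q(\rho)$. Condition 1 implies that $I(u;f)\le w$.

### A. Selecting a Joint Law

Property 3 below is a strong data-processing inequality in the sense of [1], with a small additive error. Conditioning a measure to reduce correlations is a familiar device (see, e.g., [11]). Here, however, conditioning on information about $f$ would destroy the symmetry of $u$. We therefore select the law through a saddle point. The third step of the proof uses conditionally independent copies, an idea that goes back to Zhang and Yeung [15].

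*Theorem 3.2:* Let $\pi$ be a probability measure on $F$ and let $\kappa>0$. There are a probability measure $\rho$ and a law in $\mathcal Q(\rho)$ such that

1. $\mathrm{KL}(\rho\|\pi)\le C(\tau\kappa)^{-1}w\log^6(2w/\tau)$;
2. $\mathbb E\langle u,f\rangle\ge v(\rho)-\tau$;
3. every channel $V$ from $f$ satisfies

$$I(u;V)\le\kappa I(f;V)+\tau^2. \tag{3.1}$$

*Proof:* Put $\Lambda=\lceil\log_2(3w/\tau^2)\rceil$, $S=\Lambda^2$, and

$$a_s=\frac\kappa e\Big(1+\frac1\Lambda\Big)^s\quad(0\le s\le S),\qquad b=\frac{a_0}{(42\Lambda^2)^2}.$$

*Step 1: A game.* For an admissible $q$ and a channel $V$ from $f$, let

$$E(q,V)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(u\mid V)\,\|\,P\big)=\mathrm{KL}\big(\mathrm{law}(u)\,\|\,P\big)+I(u;V).$$

Then $0\le E(q,V)\le w$. For a fixed kernel, $E(q,V)$ is convex in $q$, because it is the relative entropy of $\mathrm{law}(u,V)$ with respect to $P\otimes\mathrm{law}(V)$, and both measures are linear in $q$.

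For a family of channels $\mathbf V=(V_0,\dots,V_S)$, define

$$\mathcal L(q,\mathbf V)=\frac1{S+1}\sum_{s=0}^S\big(E(q,V_s)-a_sI(f;V_s)\big)-\frac w\tau\,\mathbb E\langle u,f\rangle,$$

$$\Psi(\rho)=\inf_{q\in\mathcal Q(\rho)}\sup_{\mathbf V}\mathcal L(q,\mathbf V).$$

The supremum over $\mathbf V$ of the average in $\mathcal L$ lies in $[0,w]$, and it is 0 for $q=\rho\otimes P$. Thus $-w/\tau\le\Psi\le0$, and every minimizing $q$ has property 2.

Mutual information is concave in the input law, so $\mathcal L$ is convex in $q$. Hence $\Psi$ is convex. Being finite and convex on a simplex, it is upper semicontinuous [12, Theorem 10.2].

For each $\rho$, the game has a saddle point. Indeed, describe a channel by the distribution of the posterior law of $f$. This may be any probability measure on the simplex over $\mathrm{supp}\,\rho$ with barycenter $\rho$, and these measures form a weakly compact convex set. In this description, $\mathcal L$ is continuous, convex in $q\in\mathcal Q(\rho)$, and affine in the $S+1$ measures. The minimax theorem [14] therefore applies.

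*Step 2: The choice of $\rho$.* Let $\rho$ maximize

$$\Psi(\rho)-\frac b{S+1}\mathrm{KL}(\rho\|\pi).$$

Comparison with $\pi$ gives $\mathrm{KL}(\rho\|\pi)\le(S+1)w/(\tau b)$, which is property 1. Fix a saddle point $(q,\mathbf V)$ for this $\rho$.

Let $W$ be any further channel from $f$, and let $\rho_W$ be the posterior law of $f$. Since $\mathbb E\,\mathrm{KL}(\rho_W\|\pi)=\mathrm{KL}(\rho\|\pi)+I(f;W)$, maximality gives

$$\mathbb E\Psi(\rho_W)-\Psi(\rho)\le\frac b{S+1}I(f;W).$$

For a lower bound, keep the kernels $\mathbf V$ fixed. For $\rho'\ll\rho$, write

$$\inf_{q'\in\mathcal Q(\rho')}\mathcal L(q',\mathbf V)=G(\rho')-\frac1{S+1}\sum_sa_sI_{\rho'}(f;V_s).$$

The function $G$ is convex, by the convexity of $E(\cdot,V_s)$. The left-hand side is at most $\Psi(\rho')$, with equality at $\rho'=\rho$. Jensen's inequality and (2.1) now give

$$\mathbb E\Psi(\rho_W)-\Psi(\rho)\ge\frac1{S+1}\sum_sa_sI(W;V_s).$$

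Consequently, for every $s$ and every channel $W$ from $f$,

$$I(W;V_s)\le\frac b{a_s}I(f;W). \tag{3.2}$$

*Step 3: A recursion.* Under the law $q$, put

$$h_s=\sup_V\big(I(u;V)-a_sI(f;V)\big).$$

Then $w\ge h_0\ge\dots\ge h_S\ge0$. By the saddle point property, $V_s$ attains $h_s$. Taking $W=u$ in (3.2), we get

$$h_S\le bw/a_S\le2^{-\Lambda}w. \tag{3.3}$$

Fix $1\le s<S$. Let $V,V'$ be two copies of $V_s$, conditionally independent given $f$. Put $\ell=I(f;V)$ and $R=I(u;V,V')$. The definition of the numbers $h_s$ gives

$$h_{s-1}\ge h_s+(a_s-a_{s-1})\ell,\qquad R\le h_s+2a_s\ell.$$

Since $a_s-a_{s-1}\ge a_s/(2\Lambda)$ and $I(u;V)=h_s+a_s\ell$, it follows that

$$a_s\ell\le2\Lambda h_{s-1},\qquad R\le5\Lambda h_{s-1},\qquad2I(u;V)-R\ge h_s. \tag{3.4}$$

Given $(V,V')$, draw $u_1,\dots,u_N$ independently from the conditional law of $u$. Put $U=(u_1,\dots,u_N)$ and $T=NH(u)-H(U)$. By subadditivity of conditional entropy, both $I(U;V)$ and $I(U;V')$ are at least $NI(u;V)-T$. By conditional independence, $I(U;V,V')=NR-T$. Therefore

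$$I(V;V')\ge I(V;V')-I(V;V'\mid U)=I(U;V)+I(U;V')-I(U;V,V')\ge Nh_s-T.$$

On the other hand, $I(V;V')\le b\ell/a_s$ by (3.2).

To bound $T$, observe that $(u_1,\dots,u_{i-1})$ is a channel from $f$ whose mutual information with $f$ is at most $(i-1)R$. Its joint law with $u_i$ is the same as its joint law with $u$. Hence

$$T=\sum_{i=1}^NI(u_i;u_1,\dots,u_{i-1})\le Nh_{s+1}+a_{s+1}\binom N2R.$$

Using $a_{s+1}\le2a_s$ and (3.4), we obtain

$$h_s-h_{s+1}\le\frac{b\ell}{a_sN}+a_s(N-1)R\le\Lambda h_{s-1}\Big(\frac{2b}{a_s^2N}+5a_s(N-1)\Big).$$

The choice $N=\lceil b^{1/2}a_s^{-3/2}\rceil$ yields

$$h_s-h_{s+1}\le7\Lambda(b/a_s)^{1/2}h_{s-1}. \tag{3.5}$$

*Step 4: Summation.* We have $\sum_{s\ge1}(1+1/\Lambda)^{-s/2}\le3\Lambda$. For $1\le t\le S$, summing (3.5) over $t\le s<S$ gives

$$h_t\le h_S+21\Lambda^2(b/a_0)^{1/2}h_{t-1}=h_S+\tfrac12h_{t-1}.$$

By (3.3),

$$h_\Lambda\le2h_S+2^{-\Lambda}w\le3\cdot2^{-\Lambda}w\le\tau^2.$$

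Since $a_\Lambda\le\kappa$, this proves (3.1). □

### B. Resampling

We next show that (3.1) forces $\mathbb E\langle u,f\rangle$ to be small. Each resampling step costs $2\mathcal R_n(F)$ and multiplies our bound on the dependence between signed points by a constant times $(\kappa n)^2$. This square is the source of the improved exponent.

*Theorem 3.3:* Suppose that $(f,u)$ has an admissible law satisfying (3.1), and that $\eta=\kappa n\le1/3$. Then, for every odd $m\ge1$,

$$\mathbb E\langle u,f\rangle\le m\mathcal R_n(F)+\big(2(5\eta)^mw+6\tau^2\big)^{1/2}.$$

*Proof:* Consider any channel $g$ from $f$ with values in $F$. Given $g$, let $(f_i,u_i)$, $i\ge0$, be independent draws from the conditional law of $(f,u)$. Define

$$J_N(g)=I(u_0;u_1,\dots,u_N),\qquad T_k(g)=I(f_0;f_1,\dots,f_k),$$

with $T_0(g)=0$.

*Step 1: From functions to points.* We claim that if $\kappa N\le1/2$, then

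$$J_N(g)\le2\tau^2+\kappa\sum_{k\ge1}(\kappa N)^kT_k(g). \tag{3.6}$$

Let $Y_k=(f_{N+1},\dots,f_{N+k})$ and $c_k=I(u_0;Y_k,u_1,\dots,u_N)$. Given $f_0$, the point $u_0$ is independent of $g$, and hence of all the other draws. Thus (3.1) applies. Together with the chain rule, it gives

$$c_k\le\tau^2+\kappa T_k(g)+\kappa\sum_{i=1}^NI(f_0;u_i\mid Y_k,u_1,\dots,u_{i-1}).$$

The $i$th summand is at most $I(u_i;f_0,Y_k,u_1,\dots,u_{i-1})$, which is at most $c_{k+1}$ by exchangeability. Hence

$$c_k\le\tau^2+\kappa T_k(g)+\kappa Nc_{k+1}.$$

The numbers $c_k$ are bounded by $H(u)$, and $c_0=J_N(g)$. Iteration proves (3.6).

*Step 2: One resampling.* Let $Z=(u_1,\dots,u_n)$ be drawn from $g$ as above. Then draw $g'$ from the conditional law of $g$ given $Z$. The sequence $u,f,g,Z,g'$ is a Markov chain, and $(Z,g')$ has the same law as $(Z,g)$.

Let $\nu_g$ be the conditional law of $u$ given $g$. We have

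$$\mathbb E\langle u,g\rangle=\mathbb E\frac1n\sum_{i=1}^n\langle u_i,g'\rangle,\qquad\mathbb E\langle u,g'\rangle=\mathbb E\int\langle\cdot,g'\rangle\,d\nu_g.$$

Symmetrization, conditionally on $g$, therefore gives

$$\mathbb E\langle u,g\rangle-\mathbb E\langle u,g'\rangle\le\mathbb E\max_{\psi\in F}\Big(\frac1n\sum_{i=1}^n\langle u_i,\psi\rangle-\int\langle\cdot,\psi\rangle\,d\nu_g\Big)\le2\mathcal R_n(F). \tag{3.7}$$

To generate independent copies of $f$ given $g'$, one may first generate independent copies $Z_0,\dots,Z_k$ of $Z$ given $g'$, and then draw one function from each $Z_i$. Since $(Z,g')$ and $(Z,g)$ have the same law, the entries of $Z_0,\dots,Z_k$ are distributed as $(k+1)n$ conditionally independent copies of $u$ given $g$. By data processing and the chain rule,

$$T_k(g')\le I(Z_0;Z_1,\dots,Z_k)\le nJ_{(k+1)n}(g). \tag{3.8}$$

Data processing also gives, for every $N$,

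$$J_N(g')\le I(u;g')\le I(u;Z)=J_n(g). \tag{3.9}$$

*Step 3: Iteration.* Suppose that

$$J_{ln}(g)\le l^2A+3\tau^2\quad\text{for every integer }l\ge1. \tag{3.10}$$

If $l\eta\le1/2$, then (3.6) for $g'$ and (3.8) give

$$J_{ln}(g')\le2\tau^2+\eta\sum_{k\ge1}(l\eta)^k\big((k+1)^2A+3\tau^2\big)\le22\,l\eta^2A+3\tau^2.$$

Here we used $\sum_{k\ge1}(k+1)^22^{1-k}=22$ and $\eta\le1/3$. If $l\eta>1/2$, then (3.9) gives

$$J_{ln}(g')\le A+3\tau^2\le4l^2\eta^2A+3\tau^2.$$

Thus $g'$ satisfies (3.10) with $22\eta^2A$ in place of $A$.

By (3.1) and (2.1), the initial choice $g=f$ satisfies (3.10) with $A=\eta w$. Write $m=2j+1$ and resample $j$ times. The resulting $g$ satisfies

$$J_n(g)\le(5\eta)^mw+3\tau^2,\qquad\mathbb E\langle u,g\rangle\ge\mathbb E\langle u,f\rangle-2j\mathcal R_n(F).$$

Finally, let $\Phi(u_1,\dots,u_n)=\max_{\psi\in F}\frac1n\sum_i\langle u_i,\psi\rangle$. The law $\nu$ of $u$ is symmetric, so $\int\Phi\,d\nu^n\le\mathcal R_n(F)$. Lemma 2.4, applied to $n$ points drawn from $g$, gives

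$$\mathbb E\langle u,g\rangle\le\mathbb E\Phi(u_1,\dots,u_n)\le\mathcal R_n(F)+(2J_n(g))^{1/2},$$

and the theorem follows. □

### C. Finding a Center

Duality turns the last two theorems into a statement about approximation.

*Theorem 3.4:* For every probability measure $\pi$ on $F$, every $n\ge1$, and every odd $m\ge1$, there is a function $\varphi$ on $\Omega$ such that

$$\pi\Big\{f:\ \mu\{|f-\varphi|>m\mathcal R_n(F)+5\tau\}<2e^{-w}\Big\}\ge\exp\Big(-C\tau^{-4}\,n\,w^{1+1/m}\log^6\frac{2w}\tau\Big).$$

*Proof:* Put $t=m\mathcal R_n(F)+5\tau$. If $t\ge1$, take $\varphi=0$. Otherwise apply Theorem 3.2 with $\kappa=(\tau^2/w)^{1/m}/(5n)$. By Theorem 3.3, the resulting measure $\rho$ satisfies

$$v(\rho)\le m\mathcal R_n(F)+(1+\sqrt8)\tau\le t-\tau.$$

For a function $\psi$ on $\Omega$, let $\|\psi\|_*$ be the maximum of $\int\langle\cdot,\psi\rangle\,d\nu$ over the probability measures $\nu\le e^wP$. This quantity is nonnegative. If $\mu\{|\psi|>t\}\ge2e^{-w}$, then $\|\psi\|_*>t$, as one sees by conditioning $\mu$ on that set and using the sign of $\psi$.

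The number $v(\rho)$ is the value of a linear program. Introduce a multiplier $\varphi(\omega)$ for the symmetry constraint at each $\omega$. Linear programming duality gives

$$v(\rho)=\min_\varphi\int\|f-\varphi\|_*\,d\rho(f).$$

Take a minimizer $\varphi$ and put $B=\{f:\|f-\varphi\|_*\le t\}$. By Markov's inequality, $\rho(B)\ge\tau/t\ge\tau$. Since $\mathrm{KL}(\rho\|\pi)\ge\rho(B)\log(1/\pi(B))-\log2$, we get

$$\log\frac1{\pi(B)}\le\frac{\mathrm{KL}(\rho\|\pi)+\log2}\tau.$$

It remains to use property 1 of Theorem 3.2 and the bound $\kappa^{-1}\le5nw^{1/m}\tau^{-2}$. □

## IV. The Covering Theorem and Its Consequences

### A. From Shattering to Averages

We need to bound $\mathcal R_n(F)$ without losing a constant factor in the margin. Bounds of this kind are known [2], [5]. We include a short proof, which uses partially defined sign patterns as in Long [7] and the halving procedure of Alon, Hanneke, Holzman, and Moran [4].

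*Lemma 4.1:* Let $F\subset B(L_\infty(\Omega))$ be finite and suppose that $\mathrm{fat}_\gamma(F)\le d$, where $1\le d\le n$. Then $\mathcal R_n(F)\le\gamma+C(d/n)^{1/3}$.

*Proof:* Fix $\omega_1,\dots,\omega_n$ and a level $a\in[-1,1]$. For $G\subset F$, let $s_i(G)$ count the sets $I\subset\{i,\dots,n\}$ with the following property: for all signs $(\sigma_l)_{l\in I}$, some $f\in G$ satisfies $\sigma_l(f(\omega_l)-a)\ge\gamma$ for every $l\in I$. Then $s_1(F)\le(en/d)^d$.

At the index $i$, put $G^\pm=\{f\in G:\pm(f(\omega_i)-a)\ge\gamma\}$. If a set $I\subset\{i+1,\dots,n\}$ is counted for both $G^+$ and $G^-$, then both $I$ and $I\cup\{i\}$ are counted for $G$. Hence

$$s_{i+1}(G^+)+s_{i+1}(G^-)\le s_i(G).$$

We assign a sign vector $z^{a,f}$ to each $f\in F$. Start with $G=F$. At step $i$, choose a sign $\sigma$ maximizing $s_{i+1}(G^\sigma)$, with a fixed rule for ties. If $f\in G^{-\sigma}$, output $-\sigma$, replace $G$ by $G^{-\sigma}$, and call the step exceptional. Otherwise output $\sigma$ and keep $G$.

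The count never increases, and each exceptional step reduces it by a factor of at least two. It stays positive because $f\in G$. Thus there are at most $d\log_2(en/d)$ exceptional steps. Their positions determine the output, so at most $\exp(Cd\log^2(en/d))$ vectors $z^{a,f}$ occur for each $a$.

By construction, $z_i^{a,f}$ is the sign of $f(\omega_i)-a$ whenever $|f(\omega_i)-a|\ge\gamma$. The errors on the two sides of $f(\omega_i)$ have opposite signs, and so

$$\Big|f(\omega_i)-\frac12\int_{-1}^1z_i^{a,f}\,da\Big|\le\gamma.$$

The Rademacher average of $M$ sign vectors is at most $(2\log M/n)^{1/2}$. Applying this at each level gives $\mathcal R_n(F)\le\gamma+C(d/n)^{1/2}\log(en/d)$, which implies the lemma. □

*Lemma 4.2:* Let $F$ be a finite class on a finite set, contained in an $L_\infty$ ball of radius $K\gamma$, where $K\ge1$. Suppose that $\mathrm{fat}_\gamma(F)\le d$, where $d\ge1$. Let $m$ be odd, $0<\tau\le1$, and $w\ge1$. For all probability measures $\mu$ on the domain and $\pi$ on $F$, there is a function $\varphi$ such that

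$$\pi\Big\{f:\ \mu\{|f-\varphi|>(m+\tau)\gamma\}<2e^{-w}\Big\}\ge e^{-L},\qquad L=C_{m,\tau}\,d\,K^7w^{1+1/m}\log^6(2Kw).$$

*Proof:* Subtract the center of the ball and divide by $K\gamma$, so that the margin becomes $1/K$. Put $\tau'=\tau/((m+5)K)$ and $n=\lceil Cd(\tau')^{-3}\rceil$. By Lemma 4.1, the rescaled class satisfies $m\mathcal R_n+5\tau'\le(m+\tau)/K$. Now apply Theorem 3.4 with $\tau'$ in place of $\tau$. □

### B. The Main Estimate

*Theorem 4.3:* Let $m\ge3$ be odd and let $0<\tau,\gamma\le1$. Let $F\subset B(L_\infty(\Omega))$ satisfy $\mathrm{fat}_\gamma(F)\le d$, where $d\ge1$.

1. For every empirical measure $\mu_n$ with $n\ge d$, and $w=\log(en/d)$,

$$\log N\big((m+\tau)\gamma,F,L_\infty(\mu_n)\big)\le C_{m,\tau}\,d\Big(\log\frac2\gamma+w^{1+1/m}\log^{14}(2w)\Big).$$

2. For every probability measure $\mu$ and every $1\le p<\infty$,

$$\log D\big(2(m+\tau)\gamma,F,L_p(\mu)\big)\le C_{m,\tau}\,d\Big(p\log\frac2\gamma+p^{1+1/m}\log^{14}(2p)\Big).$$

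*Proof:* In this proof, constants may depend on $m$ and $\tau$. We regard the points of a sample as distinct, which does not increase the fat-shattering dimension.

*Part 1.* By Corollary 2.3, it suffices to cover one subset of $F$ contained in a ball of radius $K\gamma$, where $K\le C\log(2w)$. Choose a $(\tau\gamma/3)$-net $A$ in this subset, with $|A|\le(CK)^n$.

Apply Lemma 4.2 repeatedly, with $\tau/3$ in place of $\tau$, with $\mu=\mu_n$, and with $\pi$ uniform on the members of $A$ not yet approximated. Each application removes at least a fraction $e^{-L}$ of them. We obtain at most $1+e^L\log|A|$ centers such that every $f\in A$ is within $(m+\tau/3)\gamma$ of some center, except on fewer than $2e^{-w}n<d$ points.

Now alter each center on at most $d$ points in all possible ways, choosing the new values from a grid of spacing $\gamma$ in the ball. This multiplies the number of centers by at most $(en/d)^d(CK)^d$. The new centers approximate the whole subset uniformly within $(m+2\tau/3)\gamma$. Since $\log n\le dw$, the logarithm of their number is at most

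$$L+Cd\big(w+\log(2K)\big)\le Cd\,w^{1+1/m}\log^{13}(2w).$$

Adding the logarithm of the number of subsets proves Part 1.

*Part 2.* Put $\varepsilon=2(m+\tau)\gamma$ and $\lambda=\log(2/\gamma)$. Let $A\subset F$ be finite and $\varepsilon$-separated in $L_p(\mu)$, and write $\log|A|=hd$. We may assume that $h\ge1$, and hence that $\varepsilon<2$.

We first select coordinates at random, following Pajor [10] and [8, Lemma 3.1]. Let $s=\tau/(2m+2\tau)$ and draw

$$n=\big\lceil4s^{-2}(2/\varepsilon)^p\log|A|\big\rceil\ge d$$

independent points from $\mu$. For distinct $f,f'\in A$, the function $|f-f'|^p$ takes values in $[0,2^p]$ and has mean greater than $\varepsilon^p$. By Chernoff's inequality, its empirical mean is at most $(1-s)\varepsilon^p$ with probability at most $|A|^{-2}$. Thus, for some sample, $A$ is $(2m+\tau)\gamma$-separated in $L_p(\mu_n)$. Moreover,

$$w_0:=\log(en/d)\le C(p\lambda+\log h).$$

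Corollary 2.3 divides $A$ into at most $\exp(Cd(w_0+\lambda))$ subsets, each in an $L_\infty(\mu_n)$ ball of radius $K\gamma$, where $K\le C\log(2w_0)$. Apply Lemma 4.2 to one of them, with the uniform measure $\pi$, with $\tau/4$ in place of $\tau$, and with $w=p\log(16K/\tau)$. Any two functions in the set provided by the lemma satisfy

$$\|f-f'\|_{L_p(\mu_n)}\le(2m+\tau/2)\gamma+2K\gamma(4e^{-w})^{1/p}\le(2m+\tau)\gamma.$$

That set therefore contains only one function, and the subset has at most $e^L$ members. Since $w^{1+1/m}\le CKp^{1+1/m}$, we conclude that

$$h\le C\Big(w_0+\lambda+p^{1+1/m}\log^{14}(2pw_0)\Big). \tag{4.1}$$

If $\log h>p\lambda$, then $p$, $\lambda$, and $w_0$ are all at most $C\log h$, and (4.1) forces $h\le C$. Otherwise $w_0\le Cp\lambda$, and

$$h\le C\Big(p\lambda+p^{1+1/m}\log^{14}(2p)+p^{1+1/m}\log^{14}(e+\lambda)\Big).$$

When $\lambda\le p$, the last term is at most a constant times the second. When $\lambda>p$, it is at most $p\lambda^{1/3}\log^{14}(e+\lambda)\le Cp\lambda$. This proves Part 2. □

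### C. Two Consequences

Taking $m=3$, $\tau=1$, and $\gamma=\varepsilon/8$ gives the improved form of (1.1), at the same scale.

*Corollary 4.4:* There is an absolute constant $C$ such that the following holds. Let $F\subset B(L_\infty(\Omega))$, $0<\varepsilon\le1$, and $d=\mathrm{fat}_{\varepsilon/8}(F)\ge1$. Then (1.2) holds for every probability measure $\mu$ and every $1\le p<\infty$. Also, for $n\ge d$ and $w=\log(en/d)$,

$$\log D(\varepsilon,F,L_\infty(\mu_n))\le Cd\Big(\log\frac2\varepsilon+w^{4/3}\log^{14}(2w)\Big).$$

*Proof:* The first assertion is Part 2 of Theorem 4.3. The second follows from Part 1 and the inequality $D(\varepsilon,F,\cdot)\le N(\varepsilon/2,F,\cdot)$. □

If $d=0$, the class has diameter at most $\varepsilon/4$ and there is nothing to estimate.

*Corollary 4.5:* Let $F\subset B(L_\infty(\Omega))$ and $\gamma_0=\inf\{\gamma>0:\mathrm{fat}_\gamma(F)<\infty\}$. For every $\varepsilon>3\gamma_0$, as $n\to\infty$,

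$$\sup_{\mu_n}\log N(\varepsilon,F,L_\infty(\mu_n))=O\big((\log n)^{4/3}(\log\log n)^{14}\big).$$

*Proof:* We may assume that $\varepsilon\le1$. Choose $\gamma>\gamma_0$ and $0<\tau\le1$ with $(3+\tau)\gamma\le\varepsilon$, and apply Part 1 of Theorem 4.3 with $m=3$. □

*Remark 4.6:* In [2], shattering is measured by the full gap, so the critical scale there is $\gamma^\star=2\gamma_0$. The range left open there is $\gamma^\star<\varepsilon\le2\gamma^\star$. Corollary 4.5 shows that the worst-case exponent, which equals 2 just below $\gamma^\star$, is at most $4/3$ once $\varepsilon>3\gamma^\star/2$.

## V. Conclusion

At the scale of (1.1), the entropy is linear in the dimension, and its growth in $p$ or in $\log(n/d)$ has exponent at most $4/3$. For fixed $p$, the order in $\varepsilon$ agrees with [9]. The gain lies in the dependence on $p$ and $n$ at a given ratio of radius to margin.

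We do not prove that the exponent $1+1/m$ is optimal for $m\ge3$, although the corresponding value 2 for $m=1$ is optimal by [2]. The method gives no exponent below 2 for radii between $2\gamma_0$ and $3\gamma_0$, and we have not tried to optimize the power 14 of the lower-order logarithm.

## References

[1] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, pp. 925–939, 1976.

[2] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, "Scale-sensitive shattering: Learnability and evaluability at optimal scale," arXiv:2605.13684, 2026.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. Assoc. Comput. Mach.*, vol. 44, pp. 615–631, 1997.

[4] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. 62nd IEEE Symp. Foundations of Computer Science*, 2021.

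[5] N. Alon, S. Hanneke, S. Moran, and T. Waknine, "Uniform convergence at optimal rate and scale," arXiv:2610.24336, 2026.

[6] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[7] P. M. Long, "On agnostic learning with $\{0,*,1\}$-valued and real-valued hypotheses," in *Proc. 14th Annu. Conf. Computational Learning Theory*, 2001.

[8] S. Mendelson, "Rademacher averages and phase transitions in Glivenko–Cantelli classes," *IEEE Trans. Inform. Theory*, vol. 48, pp. 251–263, 2002.

[9] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, pp. 37–55, 2003.

[10] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Paris, France: Hermann, 1985.

[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. 23rd ACM–SIAM Symp. Discrete Algorithms*, 2012.

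[12] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.

[13] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, pp. 603–648, 2006.

[14] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.

[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1440–1452, 1998.
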